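\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Trading Copies for Measurement Bases in\\ Single-Layer Tomography of Non-Interacting Fermion States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aaronson and Grewal learn a state of $n$ non-interacting fermions in $m$ modes to trace distance $\eps$ using $O(m)$ measurement bases, each given by one layer of disjoint beamsplitters. We study how few bases of this kind can suffice, for $n\le m/2$. Even with full adaptivity and perfect detectors, an algorithm that uses $\poly(m,1/\eps)$ copies needs $n^{\Omega(1)}$ of them.

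When each detector errs independently with a known constant probability in $(0,1/2)$, we determine the tradeoff up to $\polylog(m)$ factors. With $\poly(m)/\eps^2$ copies, the number of bases needed is $\Theta(m)$. With $\poly(m)/\eps^{2\ell}$ copies, for any fixed integer $\ell\ge2$, it is $n^{1/\ell}$. The new upper bound comes from a polynomial-time algorithm with two rounds of measurements. It also holds for perfect detectors, where our lower bound is the weaker $\Omega(n^{1/(2\ell)}/\log n)$.
\end{abstract}

\section{Introduction}

A particle detector reports whether a mode is occupied. To see the relative phase of two modes, one first mixes them on a beamsplitter. Disjoint pairs of modes can be mixed simultaneously, so the simplest interference experiment on $m$ modes pairs them up, applies one beamsplitter to each pair, and reads every detector. We call this a \emph{single-layer} measurement.

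Aaronson and Grewal \cite{AG23} showed that such measurements suffice to learn any state of $n$ non-interacting fermions. Their algorithm reaches trace distance $\eps$ with $O(m^3n^2/\eps^4)$ copies, and it uses $O(m)$ bases so that every two modes meet at some beamsplitter. They asked for lower bounds, and suggested that $O(n)$ bases should be possible. The number of bases is a separate cost from the number of copies, since each new pairing requires reconfiguring the apparatus.

We show that, for single-layer measurements, the answer is governed by the exponent of $1/\eps$ in the copy complexity. Throughout, $1\le n\le m/2$. Each detector's output is flipped independently with a known probability $\nu<1/2$, so $\nu=0$ is the setting of \cite{AG23}.

\begin{theorem}[Main result]\label{thm:main}
Fix $\nu\in[0,1/2)$ and a real number $c\ge2$, and let $\ell=\lfloor c/2\rfloor$. Consider adaptive single-layer algorithms that, for every $\eps$, learn any state of $n$ non-interacting fermions in $m$ modes to trace distance $\eps$ from $\poly(m)/\eps^c$ copies, with probability at least $2/3$. The number of bases they need, in the worst case over $\eps$, obeys the following bounds.
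\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & upper bound & lower bound, $\nu>0$ & lower bound, $\nu=0$\\ \hline
$\ell=1$ & $O(m)$ & $\Omega(m)$ & $\Omega(\sqrt n/\log 2n)$\\
$\ell\ge2$ & $n^{1/\ell}\,\polylog(m)$ & $\Omega(n^{1/\ell}/\log 2n)$ & $\Omega(n^{1/(2\ell)}/\log 2n)$
\end{tabular}
\end{center}
The lower bounds already apply at $\eps=1/\poly(m)$.
\end{theorem}

The entry $O(m)$ is the algorithm of \cite{AG23} with a sharper error analysis, as in \cite{BMEL25}. The other entries are new. At the rate $1/\eps^4$ of \cite{AG23}, about $\sqrt n$ bases suffice, and with noisy detectors this is optimal. At the rate $1/\eps^2$, any constant amount of noise makes $\Omega(m)$ bases necessary, even for one fermion. For perfect detectors our upper and lower bounds do not match, but they show that no single-layer algorithm has both polynomial copy complexity and $n^{o(1)}$ bases.

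Theorem~\ref{thm:main} follows from two more precise statements. Define
\[
B_1=\frac{m-n}{2},\qquad B_\ell=\frac{n^{1/\ell}}{160\,\ell\log 2n}\quad(\ell\ge2).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge11$, and let $k,\ell\ge1$ be integers. Suppose an adaptive single-layer algorithm learns every state of $n$ non-interacting fermions in $m$ modes to trace distance $\eps$ with probability at least $2/3$, using $N$ copies and at most $B$ different pairings of the modes.
\begin{enumerate}
\item[(i)] If $\nu=0$, $\eps\le1/12$ and $B\le B_{2k}$, then $N\ge\dfrac{(k+1)!}{32\,(6\eps)^{2k+2}}$.
\item[(ii)] If $\nu>0$, $\eps\le\nu^4/(18m)$ and $B\le B_\ell$, then $N\ge\dfrac1{27}\Bigl(\dfrac{\nu^4}{6m\eps}\Bigr)^{2\ell+2}$.
\end{enumerate}
\end{theorem}

Only pairings are counted here. The beamsplitter angles may change on every copy.

\begin{theorem}[Algorithm]\label{thm:upper}
Fix an integer $\ell\ge2$ and $\nu\in[0,1/2)$. There is a single-layer algorithm that learns every state of $n$ non-interacting fermions in $m$ modes to trace distance $\eps$ with probability at least $2/3$. It uses $n^{1/\ell}\,\polylog(m)$ bases in two rounds, $m^{O(\ell)}/\eps^{2\ell}$ copies, and $\poly(m,1/\eps)$ time.
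\end{theorem}

To obtain the lower bounds in Theorem~\ref{thm:main}, take $k=\ell$, note that $c<2\ell+2$, and let $\eps$ be a small enough inverse polynomial in $m$. We have not optimized the power of $m$ in Theorem~\ref{thm:upper}, and it is much larger than the one in \cite{AG23}.

\subsection{Main Ideas}

For the lower bound, fix a bipartite graph $G$ between $n$ occupied modes and $n$ empty ones. Let a fermion hop along each edge with a small amplitude whose sign is secret. The learner knows $G$ and must recover most of the signs.

A beamsplitter preserves the number of fermions in its two modes. Hence two sets of hops can interfere only if their symmetric difference becomes a union of cycles when the paired modes are contracted. A cycle of length $j$ enters the outcome probabilities at order $\eps^j$, so a learner with few copies sees only the signs on short cycles. We construct a graph with $\Omega(n^{1+1/\ell})$ edges in which \emph{every} pairing puts only $O(\ell n\log n)$ edges on cycles of length at most $\ell$. Adaptivity therefore cannot help, and about $n^{1/\ell}$ pairings are needed.

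The algorithm uses these same cycles to learn an arbitrary state. Standard basis measurements give the moduli of the entries of the kernel matrix $K$. Correlations among $j$ detectors behind a layer give sums of products of $j$ entries of $K$. We learn a sparse set of large entries, with about $n^{1/\ell}$ per mode, to serve as references. A random pairing closes a cycle through a given unknown entry and $\ell-1$ references with probability about $n^{-1/\ell}$, and dividing by the references recovers that entry.

The difficulty is that, for $j\ge3$, the correlation contains other products of unknown entries, which may swamp the one we want. We show that either these products are usually small, or $K$ has a dense block of large entries that supplies cycles of length two or three. The remaining small terms are removed by a fixed-point iteration.

\subsection{Related Work}

Measuring the kernel matrix through $O(m)$ pairings appears in \cite{Goo20,AG23}. Later work has concentrated on the number of copies. Bittel, Mele, Eisert and Leone \cite{BMEL25} proved optimal trace distance bounds, which improve the dependence on $\eps$ to $1/\eps^2$. Christensen and Zhao \cite{CZ26} obtained $\tilde O(mn^2/\eps^2)$ copies using random interferometers with $O(m^2)$ gates. Chen et al.\ \cite{CFG26} showed that $\Theta(m^2/\eps^2)$ copies are optimal for general fermionic Gaussian states, and Rubin \cite{Rub26} obtained the single-copy rate $\Theta(m^3/\eps^2)$ for mixed ones. These results do not bound the number of single-layer bases from below.

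The closest lower bound we know is due to Bonet-Monroig, Babbush and O'Brien \cite{BBO20}. They show that $2m-1$ commuting families are needed to cover all quadratic Majorana operators. This applies to schemes that measure each such operator directly, and Theorem~\ref{thm:upper} goes below it by using higher correlations. Lowe and Nayak \cite{LN22} prove copy lower bounds for adaptive tomography of general states with measurements drawn from a fixed list. Our learner chooses its own list as it goes, and the restriction changes the exponent of $1/\eps$.

Several of our tools are familiar from other settings. Passing relative phases along a connected graph is standard in phase retrieval and pure state tomography \cite{ABFM14,GCE15}. Covering all small tuples of local settings with logarithmically many bases is overlapping tomography \cite{CW20,BBO20}. We select columns of $K$ by leverage score sampling \cite{DMM08}. The tradeoff between sparsity and cycle length is analogous to the one for graph spanners \cite{ADD93}.

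\subsubsection{Determinantal Point Processes}

Standard basis outcomes form a determinantal point process with kernel $K$. Rising, Kulesza and Taskar \cite{RKT15} recover a symmetric kernel from products of its entries along cycles. Urschel, Brunel, Moitra and Rigollet \cite{UBMR17} show that the sample complexity of this task is exponential in the length of the cycles required. We take from them the idea that signs on long cycles are expensive to observe. In their problem the unknown kernel fixes the graph. In ours the learner creates new cycles by pairing modes, and the question is how many it can create.

\section{Preliminaries}

Logarithms are base $2$, and $\norm{\cdot}$ is the Euclidean norm for vectors and the spectral norm for matrices. We write $d_{\tr}$ for trace distance. The squared Hellinger distance is
\[
h^2(p,p')=\tfrac12\norm{\sqrt p-\sqrt{p'}}^2=1-\sum_S\sqrt{p(S)p'(S)}.
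\]
The total variation distance is at most $\sqrt{2h^2}$.

\subsection{Non-Interacting Fermions}

We recall the following facts from \cite{AG23}, identifying a configuration with its set $S\subseteq[m]$ of occupied modes. An $m\times n$ matrix $A$ with orthonormal columns defines the state
\[
\ket\Psi=\sum_{\abs S=n}\det(A_S)\ket S,
\]
where $A_S$ consists of the rows in $S$. Its \emph{kernel matrix} is the rank-$n$ projector $K=AA^\dagger$. An $m\times m$ unitary $V$ acts by $\bra S\varphi(V)\ket T=\det V_{S,T}$ and sends $K$ to $VKV^\dagger$. All modes of a set $Z$ are occupied with probability $\det K_{Z,Z}$.

Two such states have overlap $\det(\hat A^\dagger A)$. If $\theta_1,\dots,\theta_n$ are the principal angles between their column spaces, then $\norm{\hat K-K}=\norm{(I-\hat K)K}=\max_i\sin\theta_i$. Therefore
\begin{equation}\label{eq:trace}
d_{\tr}(\hat\Psi,\Psi)^2=1-\prod_i\cos^2\theta_i\le n\norm{\hat K-K}^2 .
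\end{equation}

\subsection{Problem Setup}

A \emph{pairing} $M$ is a partition of $[m]$ into \emph{blocks} of size one or two. A \emph{layer} on $M$ is a unitary $V$ that is block diagonal with respect to $M$. No geometric restriction is placed on the blocks.

For each copy of $\ket\Psi$, a single-layer algorithm chooses a pairing and a layer $V$ on it, possibly at random and depending on all earlier outcomes. The state $\varphi(V)\ket\Psi$ is measured in the standard basis. The algorithm receives the $m$ occupation bits, each flipped independently with probability $\nu$. At the end it outputs a description of a state, which in the lower bounds may be any density matrix. Its number of bases is the number of different layers it uses. Bounds on bases, pairings and copies must hold on every run.

Some adaptivity is necessary to use $o(m)$ bases. Choose two modes at random, place one fermion in their sum or difference with equal probability, and fill $n-1$ other modes. The two states are orthogonal, but a layer distinguishes them only if the chosen modes form a block. If $B$ layers are selected in advance, this happens with probability at most $B/(m-1)$. So $B\ge(m-1)/3$ when $\eps<1/2$.

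\section{Lower Bound}

\subsection{The Hard States}

Let $G$ be a bipartite graph between $[n]$ and $[m]\setminus[n]$, with edge set $E$. Put $\theta=6\eps\le1/2$ and $\alpha=\theta/\sqrt{\abs E}$. For $\xi\in\{\pm1\}^E$, let $X_\xi$ be the $(m-n)\times n$ matrix with entry $\xi_e$ at each edge $e$ and zeros elsewhere. Let $\ket{\Phi_\xi}$ be the vector of maximal minors of
\[
\begin{pmatrix}I_n\\ \alpha X_\xi\end{pmatrix}.
\]
Set $Z_\xi=\norm{\Phi_\xi}^2$ and $\ket{\Psi_\xi}=\ket{\Phi_\xi}/\sqrt{Z_\xi}$. Orthonormalizing the columns multiplies all maximal minors by the same number, so $\ket{\Psi_\xi}$ is a non-interacting fermion state.

For a matching $F\subseteq E$, let $S_F$ be the configuration obtained from $[n]$ by moving a fermion along each edge of $F$, and write $\xi^F=\prod_{e\in F}\xi_e$. Expanding the minors gives
\begin{equation}\label{eq:expand}
\ket{\Phi_\xi}=\sum_{F\text{ a matching in }G}\pm\,\alpha^{\abs F}\xi^F\ket{S_F},
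\end{equation}
where the signs do not depend on $\xi$. Let $\Phi_\xi^{(j)}$ be the part with $\abs F=j$. By the Cauchy--Binet formula, its squared norm is the $j$th elementary symmetric polynomial in the eigenvalues of $\alpha^2X_\xi^TX_\xi$. These eigenvalues sum to $\theta^2$, so
\begin{equation}\label{eq:tail}
\norm{\Phi_\xi^{(j)}}^2\le\frac{\theta^{2j}}{j!},\qquad 1\le Z_\xi\le e^{1/4}.
\end{equation}

\subsection{A Layer Sees Only Short Cycles}

For a pairing $M$, let $G/M$ be the multigraph obtained by contracting each block. We say that $M$ \emph{$\ell$-exposes} an edge if the edge lies on a cycle of length at most $\ell$ in $G/M$. Self-loops and pairs of parallel edges count as cycles of length one and two.

\begin{lemma}\label{lem:hell}
Let $V$ be a layer on $M$, and let $p_\xi$ be the distribution of the reported outcome on $\ket{\Psi_\xi}$. Suppose $\xi$ and $\xi'$ agree on all edges that $M$ $\ell$-exposes.
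\begin{enumerate}
\item[(i)] If $\nu=0$ and $\ell=2k$, then $h^2(p_\xi,p_{\xi'})\le\frac83\,\theta^{2k+2}/(k+1)!$.
\item[(ii)] If $\nu>0$ and $\beta:=m\theta/\nu^4\le1/3$, then $h^2(p_\xi,p_{\xi'})\le\frac94\,\beta^{2\ell+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F\sim F'$ if $S_F$ and $S_{F'}$ have the same number of fermions in every block. The layer preserves these numbers, so $\bra S\varphi(V)\ket{S_F}$ and $\bra S\varphi(V)\ket{S_{F'}}$ can both be nonzero only if $F\sim F'$. In that case $F\triangle F'$ has even degree at every vertex of $G/M$, and so it is an edge-disjoint union of cycles. It follows that
\begin{equation}\label{eq:agree}
\xi^F\xi^{F'}=\xi'^F\xi'^{F'}\qquad\text{whenever }F\sim F'\text{ and }\abs F+\abs{F'}\le\ell.
\end{equation}
Put $u_\xi=Z_\xi p_\xi$. The vector $\sqrt{u_\xi}$ has norm at least one, so $\sqrt{p_\xi}$ is its projection onto the unit ball. Projection onto a convex set does not increase distances, and hence
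\begin{equation}\label{eq:norm}
h^2(p_\xi,p_{\xi'})\le\tfrac12\norm{\sqrt{u_\xi}-\sqrt{u_{\xi'}}}^2 .
\end{equation}

(i) Here $\sqrt{u_\xi(S)}=\abs{\bra S\varphi(V)\ket{\Phi_\xi}}$. Truncate \eqref{eq:expand} to $\abs F\le k$. By \eqref{eq:agree}, the sign $\xi^F\xi'^F$ is the same for all remaining $F$ that contribute to a given outcome $S$. The two truncated amplitudes of $S$ therefore have the same modulus. By \eqref{eq:tail}, each discarded vector has squared norm at most $\frac43\theta^{2k+2}/(k+1)!$. The triangle inequality and \eqref{eq:norm} give the claim.

(ii) Define
\[
\mu_{F,F'}(S)=\bra S\varphi(V)\ket{S_F}\,\overline{\bra S\varphi(V)\ket{S_{F'}}},
\]
and let $\tilde\mu_{F,F'}$ be its image under the bit-flip channel. Then
\begin{equation}\label{eq:u}
u_\xi=\sum_{F,F'}\pm\,\alpha^{\abs F+\abs{F'}}\xi^F\xi^{F'}\tilde\mu_{F,F'} .
\end{equation}
The term with $F=F'=\emptyset$ is a probability distribution, which we call $\tilde\mu_0$.

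Sorting rows and columns by block gives
\[
\det V_{S,T}=\mathrm{sgn}(S)\,\mathrm{sgn}(T)\prod_{P\in M}\det V_{S\cap P,T\cap P}.
\]
Here $\mathrm{sgn}$ is the sign of the sorting permutation, and a non-square determinant is zero. The factor $\mathrm{sgn}(S)$ cancels in $\mu_{F,F'}$. Thus, up to a constant sign, $\mu_{F,F'}$ is a product of one function for each block. Each function is the entrywise product of two unit vectors, so its absolute values sum to at most one. Independent bit flips preserve both properties.

A block that meets no edge of $F\cup F'$ contributes the same factor to $\tilde\mu_{F,F'}$ as to $\tilde\mu_0$. Every factor of $\tilde\mu_0$ is at least $\nu^2$ everywhere. If $\abs F+\abs{F'}=j$, then at most $2j$ blocks are met, so $\abs{\tilde\mu_{F,F'}}\le\nu^{-4j}\tilde\mu_0$ pointwise. There are at most $(2\abs E)^j$ such pairs, and $2\abs E\alpha\le m\theta$ because $\abs E\le m^2/4$. Hence the part of \eqref{eq:u} of degree $j$ is at most $\beta^j\tilde\mu_0$ in modulus.

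This gives $u_\xi,u_{\xi'}\ge\tilde\mu_0/2$. By \eqref{eq:agree}, their parts of degree at most $\ell$ coincide, so $\abs{u_\xi-u_{\xi'}}\le3\beta^{\ell+1}\tilde\mu_0$. Therefore
\[
\norm{\sqrt{u_\xi}-\sqrt{u_{\xi'}}}^2=\sum_S\frac{(u_\xi(S)-u_{\xi'}(S))^2}{(\sqrt{u_\xi(S)}+\sqrt{u_{\xi'}(S)})^2}\le\frac92\beta^{2\ell+2},
\]
and \eqref{eq:norm} finishes the proof.
\end{proof}

\subsection{A Graph That Resists Every Pairing}

Large girth is not enough for our purposes, since contracting blocks can create many short cycles. We need a bound for all pairings at once.

\begin{lemma}\label{lem:graph}
Let $\ell\ge2$ and $B_\ell\ge1$. There is a bipartite graph on $n+n$ vertices with at least $n^{1+1/\ell}/8$ edges, in which every pairing $\ell$-exposes at most $10\ell n\log 2n$ edges.
\end{lemma}

\begin{proof}
Let $\Delta=n^{1/\ell}/4$, so that $\Delta\ge80\log2n$. Include each of the $n^2$ possible edges independently with probability $p=\Delta/n$. Color each included edge red with probability $1/\ell$ and blue otherwise.

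Fix a pairing $M$. Call a possible edge \emph{close} if the blocks of its endpoints are joined by a path of at most $\ell-1$ blue edges, where the empty path is allowed. Condition on a blue graph of maximum degree at most $2\Delta$. Each block then has blue degree at most $4\Delta$, so the number of close possible edges is at most
\[
2n\sum_{j<\ell}(4\Delta)^j\le4n(4\Delta)^{\ell-1}.
\]
Given the blue graph, the other possible edges are red independently, each with probability $(p/\ell)/(1-p+p/\ell)\le p$. The number of close red edges is thus binomial with mean at most $(4\Delta)^\ell=n$. By the Chernoff bound, it reaches $t=3n\log2n\ge6n$ with probability at most $2^{-t}$.

Let $\mathcal B$ be the event that all blue degrees are at most $2\Delta$ and some pairing has at least $t$ close red edges. There are at most $(2n)^{2n}$ pairings, so $\Pr[\mathcal B]\le(2n)^{-n}$. By the Markov and Chernoff bounds, each of the following properties of the uncolored graph $G$ fails with probability at most $1/4$:
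\[
\Pr[\mathcal B\mid G]\le4(2n)^{-n},\qquad \text{all degrees are at most }2\Delta,\qquad \abs E\ge n\Delta/2.
\]
Fix a graph with all three, and suppose $M$ $\ell$-exposes $z$ of its edges. Each exposed edge is red, with the rest of a chosen short cycle through it blue, with probability at least $\frac1\ell(1-\frac1\ell)^{\ell-1}\ge\frac1{e\ell}$. It is then a close red edge. Averaging over the coloring,
\[
\frac z{e\ell}\le t+n^2\Pr[\mathcal B\mid G]\le t+1 .
\]
Hence $z\le10\ell n\log2n$.
\end{proof}

\subsection{Completing the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In case (i), put $\ell=2k$. An algorithm that measures nothing cannot succeed, so we may assume $B_\ell\ge1$. For $\ell\ge2$, let $G$ be the graph of Lemma~\ref{lem:graph} on the first $2n$ modes. The edges exposed by a pairing of $[m]$ depend only on its restriction to these modes. For $\ell=1$, let $G$ be the complete bipartite graph between $[n]$ and $[m]\setminus[n]$. A pairing $1$-exposes at most $n$ of its edges. In either case $\abs E\ge10$, and any $B$ pairings together $\ell$-expose at most $\abs E/2$ edges.

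Run the algorithm on $\ket{\Psi_\xi}$ for a uniformly random $\xi$. We first turn its output $\hat\rho$ into a guess for $\xi$. For $\rho=\ket{\Psi_\xi}\bra{\Psi_\xi}$ we have
\[
\bra{S_{\{e\}}}\rho\ket{S_\emptyset}=\pm\,\alpha\xi_e/Z_\xi,
\]
with a known sign. Guess $\xi_e$ from the sign of the real part of the same entry of $\hat\rho$. If $d_{\tr}(\hat\rho,\rho)\le\eps$, then $\norm{(\hat\rho-\rho)\ket{S_\emptyset}}\le\eps$. The number of wrong guesses is then at most $\eps^2Z_\xi^2/\alpha^2<\abs E/20$. Call a guess with fewer than $\abs E/20$ errors \emph{good}. The guess is good with probability at least $2/3$.

Now consider a second experiment. Whenever the algorithm selects a pairing $M$, give it a copy of $\ket{\Psi_{\xi^M}}$, where $\xi^M$ equals $\xi$ on the edges that $M$ $\ell$-exposes and equals $1$ elsewhere. Stop the algorithm with an arbitrary output if it tries to exceed $B$ pairings or $N$ copies.

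Fix the random coins of the algorithm and of the sampling. The second experiment is then a decision tree that reads at most $\abs E/2$ coordinates of $\xi$, so it has at most $2^{\abs E/2}$ possible guesses. Each guess is good for at most $2^{0.3\abs E}$ strings, since the binary entropy of $1/20$ is below $0.3$. The guess is therefore good with probability at most $2^{-0.2\abs E}\le1/4$.

Let $h^2$ be the relevant bound from Lemma~\ref{lem:hell}. For fixed $\xi$ and any common history, the next outcomes in the two experiments have squared Hellinger distance at most $h^2$. By induction on the number of copies, the two transcripts have squared Hellinger distance at most $1-(1-h^2)^N\le Nh^2$. Thus
\[
\sqrt{2Nh^2}\ge\tfrac23-\tfrac14,
\]
which gives $N\ge1/(12h^2)$. Substituting the two values of $h^2$ proves (i) and (ii).
\end{proof}

\section{Learning Algorithm}

From now on $\ell\ge2$ and $\nu$ are fixed. Implied constants may depend on both, and the degree of $\polylog(m)$ may depend on $\ell$.

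\subsection{What the Correlations Measure}

An \emph{arc} is an ordered pair $e=(x,y)$ of distinct modes. We write $K_e=K_{xy}$ and $\bar e=(y,x)$. A \emph{loop} of length $j$ is a sequence of arcs $e_t=(x_t,y_t)$, indexed modulo $j$, whose \emph{links} $\{y_{t-1},x_t\}$ are pairwise disjoint. A link may have one or two elements. The loop is \emph{supported} on a graph if all of its two-element links are edges of that graph. Its \emph{loop sum} is
\begin{equation}\label{eq:loop}
\kappa(e_1,\dots,e_j)=\sum_{\pi}\prod_{t=1}^jK_{x_t,\,y_{\pi(t)-1}},
\end{equation}
where $\pi$ ranges over the permutations of $[j]$ with a single cycle.

The permutation $\pi(t)=t+1$ gives the \emph{main term} $\prod_tK_{e_t}$. The others give \emph{side terms}. Each side term contains at least two \emph{chords}, meaning factors indexed by $(x_s,y_t)$ with $s\ne t$. Loops of length one and two have no side terms:
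\[
\kappa(e)=K_e,\qquad \kappa(e,\bar g)=K_e\overline{K_g}.
\]

\begin{lemma}\label{lem:measure}
Let $\Gamma$ be a graph on $[m]$ with maximum degree at most $d$, where $d\ge1$. With probability $1-\delta$, all loop sums of length at most $\ell$ supported on $\Gamma$ can be estimated to within $\gamma$. This takes $O(d^\ell\log(m/\delta))$ layers chosen in advance and $O(\gamma^{-2}\log(m/\delta))$ copies per layer.
\end{lemma}

\begin{proof}
Apply a layer $V$, and let $s_z$ and $\tilde s_z$ be the true and reported bits of mode $z$. For distinct modes $z_1,\dots,z_j$, the product $\prod_t(\tilde s_{z_t}-\nu)/(1-2\nu)$ is a bounded unbiased estimator of $\E\prod_ts_{z_t}$. By Hoeffding's inequality, the stated number of copies gives all these moments with $j\le\ell$ to within a small constant times $\gamma$. The same is then true of the joint cumulants.

The moments are principal minors of $VKV^\dagger$. Group the terms of each determinant by the partition into cycles, and compare with the moment--cumulant formula. This shows that the joint cumulant of $s_{z_1},\dots,s_{z_j}$ is
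\[
(-1)^{j-1}\sum_\pi\prod_t\bra{v_t}K\ket{v_{\pi(t)}},\qquad \ket{v_t}=V^\dagger\ket{z_t},
\]
with $\pi$ as in \eqref{eq:loop}. This expression is linear in each matrix $\ket{v_t}\bra{v_t}$. Replacing these matrices by $\ket{y_{t-1}}\bra{x_t}$ gives $(-1)^{j-1}\kappa$.

On a two-element link $\{x,y\}$, use one of three settings: no beamsplitter, or one of the two that measure $(\ket x\pm\ket y)/\sqrt2$ and $(\ket x\pm i\ket y)/\sqrt2$. The resulting projectors span all matrices on the link. On a one-element link, use no beamsplitter. Then $\kappa$ is a linear combination of $O(1)$ cumulants with bounded coefficients. It remains to choose layers that realize every choice of settings on at most $\ell$ disjoint links.

Mark each edge of $\Gamma$ with probability $1/(2d)$. On each marked edge that touches no other marked edge, put one of the two beamsplitters at random. A given choice of settings occurs with probability at least $(4d)^{-\ell}(1-\frac1{2d})^{2\ell d}\ge(16d)^{-\ell}$. There are $m^{O(\ell)}$ choices, so a union bound finishes the proof.
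\end{proof}

\subsection{The Two Rounds}

We use the parameters
\begin{equation}\label{eq:param}
L=c_1m^2,\qquad \eta=\frac{c_2\eps}{m^3},\qquad \gamma=\frac{c_2\,\eta^\ell}{m^2L^\ell},
\end{equation}
where $c_1$ is a large constant and $c_2$ is a small constant chosen after it. The first round produces a weight $w(e)=w(\bar e)$ close to $\abs{K_e}$ for each arc. The second round is specified by a \emph{plan}, which is a list of graphs on $[m]$ of maximum degree $O(\log m)$. A loop of length at most $\ell$ is \emph{available} if it is supported on some graph in the plan.

\begin{definition}
Fix the weights and a plan.
\begin{itemize}
\item An arc $e$ is \emph{$\sigma$-anchored} if there are distinct arcs $g_1,\dots,g_s=e$ of weight at least $\sigma$ such that $(g_1)$ and all the $(g_{t+1},\bar g_t)$ are available loops.
\item A loop $(e_1,\dots,e_j)$ is \emph{clean} if, in every side term, the weights of any $j-1$ of the $j$ factors have product at most $\frac1L\prod_{t=2}^jw(e_t)$. Loops of length two are always clean.
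\item An arc $e_1$ of weight $w$ is \emph{resolved} if $w\le\eta$, or if it is $(w/L)$-anchored, or if it begins an available clean loop of length at least two whose other arcs are $(w/L)$-anchored.
\end{itemize}
\end{definition}

An anchored entry can be learned to small relative error by passing phases along its chain. A resolved entry can then be learned to small absolute error. Both properties are invariant under reversing the arc, persist when the plan grows, and can be checked from the weights in polynomial time.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Tomography with few single-layer bases}

\smallskip
\textbf{Input:} copies of $\ket\Psi$ and an accuracy $\eps\in(0,1)$.

\textbf{Output:} an $m\times n$ matrix $\hat A$ with orthonormal columns.
\begin{enumerate}
\item Measure in the standard basis. Estimate each $K_{xx}$ and each $\abs{K_{xy}}^2=-\mathrm{Cov}(s_x,s_y)$, $x\ne y$, to within $\gamma$. Add $\gamma$ to the latter estimates to obtain weights with $\abs{K_e}^2\le w(e)^2\le\abs{K_e}^2+2\gamma$.
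\item Select a set $J$ of $O(n\log m)$ modes, as in Lemma~\ref{lem:columns}.
\item Compute a plan that resolves every arc starting in $J$, as in Theorem~\ref{thm:plan}.
\item Estimate all available loop sums to within $\gamma$, as in Lemma~\ref{lem:measure}.
\item Starting from the zero matrix, repeat the following $O(\log(m/\eps))$ times. Estimate the columns of $K$ indexed by $J$ (Lemma~\ref{lem:update}), and replace the current matrix by the resulting rank-$n$ projector (Lemma~\ref{lem:round}).
\item Return an orthonormal basis for the range of the last projector.
\end{enumerate}}}

\subsection{Choosing the Plan}

This step is purely combinatorial.

\begin{theorem}\label{thm:plan}
For any symmetric weights and any $J\subseteq[m]$, one can find in expected polynomial time a plan of $\abs J^{1/\ell}\,\polylog(m)$ graphs that resolves every arc starting in $J$.
\end{theorem}

A function $f:P\to Q$ between sets of modes defines a graph with edges $\{x,f(x)\}$ for $x\ne f(x)$. If $f$ is uniformly random and $\abs P\le\abs Q$, this graph has maximum degree $O(\log m)$ with high probability. Here ``high probability'' allows any prescribed inverse polynomial failure probability. The same holds for a union of $O(1)$ such graphs.

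The next two lemmas anchor sparse and dense sets of arcs.

\begin{lemma}\label{lem:sparse}
Let $R$ and $C$ be disjoint sets of modes, and let $H\subseteq R\times C$ have degree at most $\Delta$ at every mode of $C$. Then $O(\Delta)$ graphs suffice to make every $e\in H$ $w(e)$-anchored.
\end{lemma}

\begin{proof}
For $x\in R$, list its neighbors $y_1,y_2,\dots$ by decreasing weight, and draw the path $x,y_1,y_2,\dots$. The union of these paths has maximum degree at most $2\Delta$, so it splits greedily into $4\Delta$ matchings. Let $g_t=(x,y_t)$. Each of the loops $(g_1)$ and $(g_{t+1},\bar g_t)$ has exactly one two-element link, which lies in one of the matchings.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $P$ and $Q$ be equal or disjoint sets of at least $12/q$ modes each. Let $\mathcal D\subseteq P\times Q$ be a set of at least $q\abs P\abs Q$ arcs, all of weight at least $\sigma$. With high probability, $O(q^{-1}\log m)$ randomly constructed graphs make every arc of $\mathcal D$ $\sigma$-anchored, and give every arc $e\in P\times Q$ an available loop $(e,\bar g)$ with $g\in\mathcal D$.
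\end{lemma}

\begin{proof}
Build each graph from independent random functions $f:P\to P$ and $f':Q\to Q$. For an arc $e=(x,y)$, the pair $g=(f(x),f'(y))$ is uniform in $P\times Q$. The sequence $(e,\bar g)$ is a supported loop unless $\{x,f(x)\}$ meets $\{y,f'(y)\}$, which has probability at most $q/4$. Each graph thus gives $e$ the required loop with probability at least $3q/4$. This proves the second claim.

Join $e,g\in\mathcal D$ when $(e,\bar g)$ is available. This relation is symmetric. Suppose it currently has $a$ connected components. At least $a-1$ of them contain at most half of $\mathcal D$. The next graph joins each of these to another component with probability at least $q/2-q/4$. The number of components drops by at least half the number so joined, so the expectation of $a-1$ shrinks by a factor of $1-q/8$. After $O(q^{-1}\log m)$ graphs, $\mathcal D$ is connected with high probability. One more graph makes $(g_1)$ available for some $g_1\in\mathcal D$.
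\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Let $T$ be the set of arcs that start in $J$ and are not yet resolved. We show that $\abs J^{1/\ell}\polylog(m)$ further graphs resolve a $1/\polylog(m)$ fraction of $T$, with at least inverse polynomial probability. Success and the degree bounds can be checked, so we retry until they hold. Since $\abs T\le m^2$, repeating this step $\polylog(m)$ times proves the theorem.

\medskip\noindent\emph{Finding a balanced piece.}
Call $H\subseteq R\times C$ \emph{$b$-balanced} if its degrees are at most $b\abs H/\abs R$ on $R$ and at most $b\abs H/\abs C$ on $C$. Each endpoint of a uniform arc of $H$ then has density at most $b$ relative to the uniform distribution on its side.

Split the modes into two sides so that the set $T'$ of arcs of $T$ going from left to right has size at least $\abs T/4$. A random split achieves this on average. On each side, group the non-isolated modes by the integer part of the logarithm of their degree in $T'$. There are at most $\lambda=\lceil\log m\rceil$ groups per side. Some pair of groups $R,C$ therefore spans a set $G_0\subseteq T'$ with $\abs{G_0}\ge\abs{T'}/\lambda^2$. Degrees in $T'$ within a group differ by a factor of at most two, so $G_0$ is $2\lambda^2$-balanced. The left group lies in $J$. After reversing all arcs if necessary, we have $r:=\abs R\le\min\{\abs C,\abs J\}$. Set
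\[
b=12\lambda^2,\qquad q=\frac{2^{-\ell-4}}{\ell^2b^2},\qquad \Delta=\lceil r^{1/\ell}\rceil .
\]
Lemma~\ref{lem:sparse} resolves all of $G_0$ with $O(r)$ graphs, which is enough if $r\le\polylog(m)$. We may therefore assume
\begin{equation}\label{eq:large}
\Delta\ge b,\qquad b\Delta^{\ell-1}\le r,\qquad r\ge12/q^2 .
\end{equation}

\medskip\noindent\emph{Choosing references.}
Split $G_0$ at a median weight $\tau$ into sets $G^-$ and $G^+$ of at least $\abs{G_0}/3$ arcs each, with weights at most $\tau$ in $G^-$ and at least $\tau$ in $G^+$. Both sets are $(b/2)$-balanced. Let $\Delta'$ be the largest degree of $G^+$ on $C$. If $\Delta'<\Delta$, then Lemma~\ref{lem:sparse} resolves $G^+$ and we are done.

Otherwise let $a=\lceil\Delta'/\Delta\rceil\le2\Delta'/\Delta$. Color $G^+$ with $a$ colors so that a mode of degree $\delta$ meets at most $\lceil\delta/a\rceil$ arcs of each color. To do so, split each mode into $\lceil\delta/a\rceil$ copies of degree at most $a$, and apply K\H{o}nig's edge-coloring theorem. Let $H$ be the largest color class. Its degrees on $C$ are at most $\Delta$, and their average is
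\[
d:=\frac{\abs H}{\abs C}\ge\frac{2\Delta'}{ab}\ge\frac\Delta b\ge1 .
\]
Its degrees on $R$ are at most $(b/2)\abs H/r+1\le b\abs H/r$. So $H$ is $b$-balanced. Use Lemma~\ref{lem:sparse} to make all of $H$ $\tau$-anchored.

Call an arc \emph{heavy} if its weight is at least $\tau/L$. To resolve an arc of $G^-$, it suffices to give it an available clean loop whose other arcs are $(\tau/L)$-anchored. There are three cases.

\medskip\noindent\emph{Case 1: at least a $q^2$ fraction of $R\times C$ is heavy.}
Lemma~\ref{lem:dense}, with $q^2$ in place of $q$, resolves all of $G^-$ by loops of length two.

\medskip\noindent\emph{Case 2: Case 1 fails, $\ell\ge3$, and at least a $q$ fraction of $R\times R$ or of $C\times C$ is heavy.}
The argument here treats the two sides symmetrically, so suppose the dense block is $R\times R$. Let $\sigma\ge\tau/L$ be its $\lceil q\abs R^2\rceil$th largest weight, and let $\mathcal D$ be its set of arcs of weight at least $\sigma$. Then $\mathcal D$ occupies at least a $q$ fraction of $R\times R$, while less than a $q$ fraction has weight above $\sigma$. Anchor $\mathcal D$ by Lemma~\ref{lem:dense}.

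Add one graph built from independent random functions $f_1:C\to C$ and $f_2,f_3:R\to R$. Take a uniform $e_1=(x_1,y_1)\in G^-$ and put $x_2=f_1(y_1)$. Place the arcs of $H$ at $x_2$ in distinct slots among $\lfloor b\abs H/\abs C\rfloor$ slots, and pick a uniform slot. If it is occupied, let $y_2$ be the other endpoint of its arc, and put $x_3=f_2(y_2)$ and $y_3=f_3(x_1)$. Write $e_t=(x_t,y_t)$.

With probability at least $q/b$, the slot is occupied and $e_3\in\mathcal D$. Conditioned on this, $e_1,\bar e_2,e_3$ are independent and uniform in $G^-,H,\mathcal D$. Their endpoints have densities at most $b,b,1/q$, respectively. The only side term is
\[
K_{x_1y_2}K_{x_2y_3}K_{x_3y_1}.
\]
Its first chord has weight above $\sigma$ with probability at most $b^2q$. Each of the other two runs between $R$ and $C$, and is heavy with probability at most $(b/q)q^2$. Two of the six modes coincide with probability at most $12b/r$. These probabilities sum to at most $1/2$.

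If none of these events occurs, $(e_1,e_2,e_3)$ is an available loop. The weights of any two of the three chords have product at most $\sigma\tau/L\le w(e_2)w(e_3)/L$, so it is clean. The expected fraction of $G^-$ resolved is therefore at least $q/(2b)$.

\medskip\noindent\emph{Case 3: neither of the above.}
Now either $\ell=2$, or each of $R\times C$, $R\times R$ and $C\times C$ has a heavy fraction below $q$. Build a graph from independent random functions
\[
f_1:C\to C,\qquad f_2,\dots,f_{\ell-1}:R\to C,\qquad f_\ell:R\to R .
\]
Fix $e_1=(x_1,y_1)\in G^-$. Consider tuples $(e_2,\dots,e_\ell)$ with $e_t=(x_t,y_t)$ and $\bar e_t\in H$. Call a tuple \emph{linked} if $x_{t+1}=f_t(y_t)$ for $1\le t<\ell$ and $y_\ell=f_\ell(x_1)$. Every tuple is linked with the same probability $\abs C^{1-\ell}/r$, so the expected number of linked tuples is $\mu=d^{\ell-1}/r$.

We claim that some tuple is linked with probability at least $2^{1-\ell}\mu$. Let $Y_1=\{y_1\}$, and let $Y_{t+1}\subseteq R$ be the set of $H$-neighbors of $f_t(Y_t)$. Then $\abs{Y_t}\le\Delta^{t-1}$. For $y\in R$, let $p_y=\deg_H(y)/\abs C$. These numbers sum to $d$, and each is at most $b\Delta/r$. By \eqref{eq:large}, $p_y\abs{Y_t}\le1$ for $t<\ell$. Hence
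\[
\E\bigl[\abs{Y_{t+1}}\bigm|Y_t\bigr]=\sum_{y\in R}\Bigl(1-(1-p_y)^{\abs{Y_t}}\Bigr)\ge\frac d2\abs{Y_t}.
\]
A linked tuple exists exactly when $f_\ell(x_1)\in Y_\ell$. This has probability $\E\abs{Y_\ell}/r\ge2^{1-\ell}\mu$, as claimed.

Call a tuple \emph{bad} for $e_1$ if two of the $2\ell$ modes coincide, or if $\ell\ge3$ and some $(x_s,y_t)$ with $s\ne t$ is heavy. Since $G^-$ and $H$ are $b$-balanced, a uniform tuple is bad for a uniform $e_1$ with probability at most
\[
2\ell^2b/r+\ell^2b^2q\le2^{-\ell-1}.
\]
So for at least half of the arcs $e_1\in G^-$, at most a $2^{-\ell}$ fraction of the tuples are bad. For such an arc, some bad tuple is linked with probability at most $2^{-\ell}\mu$. A tuple that is not bad is therefore linked with probability at least
\[
2^{-\ell}\mu\ge2^{-\ell}b^{1-\ell}r^{-1/\ell}.
\]
With $r^{1/\ell}\polylog(m)$ independent graphs, this happens for all such arcs with high probability.

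It remains to check that the resulting loops are clean when $\ell\ge3$. Delete one factor from a side term. At least one chord remains, and it has weight at most $\tau/L$. Every other remaining factor is either one of $e_2,\dots,e_\ell$ or has weight at most $\tau$. Since $w(e_t)\ge\tau$ for $t\ge2$, the product of the remaining weights is at most $\frac1L\prod_{t\ge2}w(e_t)$.
\end{proof}

\section{Error Analysis}

We first show that the columns indexed by $J$ determine $K$ stably. We then show that each pass through step 5 halves the error, until the error reaches the target. In this section we assume that the estimates in steps 1 and 4 have their stated accuracy.

\subsection{A Few Columns Suffice}

We use the matrix Chernoff bound \cite{Tro12} in the following form. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $\rho$, and their expectations sum to $I$. Then their sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8\rho)}$.

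\begin{lemma}\label{lem:columns}
From the estimates $\tilde K_{xx}$ of step 1, one can sample a set $J$ such that, with probability at least $0.95$, $\abs J=O(n\log m)$ and the matrix $Y=K_{[m],J}$ has $n$th singular value at least $1/m$.
\end{lemma}

\begin{proof}
Include each mode $x$ independently with probability $p_x=\min\{1,c_3(\tilde K_{xx}+2/m)\log m\}$, for a large constant $c_3$. Since $\tr K=n$ and $\gamma\le1/m$, the expected size is $O(n\log m)$. Markov's inequality gives the size bound.

Let $a_x$ be row $x$ of $A$. The sum $\sum_{x\in J}a_x^\dagger a_x/p_x$ has expectation $I$. A term with $p_x<1$ has norm at most $K_{xx}/p_x\le1/(c_3\log m)$. A term with $p_x=1$ is deterministic, and can be split into pieces that small. So with probability at least $0.99$ the sum is at least $I/2$. Every $p_x$ is at least $1/m$, and hence $A_J^\dagger A_J\succeq I/(2m)$. Finally, $Y=AA_J^\dagger$ and $(2m)^{-1/2}\ge1/m$.
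\end{proof}

\begin{lemma}\label{lem:round}
Suppose $Y=K_{[m],J}$ has $n$th singular value at least $1/m$, and every entry of $\tilde Y-Y$ has modulus at most $\delta$. Let $\hat K$ project onto the top $n$ left singular vectors of $\tilde Y$. Then $\norm{\hat K-K}\le2m^2\delta$.
\end{lemma}

\begin{proof}
We have $\norm{\tilde Y-Y}\le m\delta$. Since $Y$ has rank $n$ and $\hat K\tilde Y$ is a best rank-$n$ approximation to $\tilde Y$, also $\norm{(I-\hat K)\tilde Y}\le m\delta$. Thus $\norm{(I-\hat K)Y}\le2m\delta$. The pseudoinverse of $Y$ satisfies $K=YY^+$ and $\norm{Y^+}\le m$. Therefore $\norm{\hat K-K}=\norm{(I-\hat K)K}\le2m^2\delta$.
\end{proof}

Taking $J=[m]$ and using \eqref{eq:trace} gives the entry $O(m)$ in Theorem~\ref{thm:main}. Indeed, the $O(m)$ layers of \cite{AG23} estimate every entry of $K$ to within $\eps/\poly(m)$ from $\poly(m)/\eps^2$ copies, once the bits are corrected for noise as in Lemma~\ref{lem:measure}.

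\subsection{Completing the Analysis}

\begin{lemma}\label{lem:update}
Given a matrix whose entries are within $D$ of those of $K$, one can estimate $K_e$ to within $O(\eta+D/L)$ for every resolved arc $e$, without further measurements. The implied constant does not depend on $c_1$ or $c_2$.
\end{lemma}

\begin{proof}
First consider a $\sigma$-anchored arc with $\sigma\ge\eta/L$, and let $g_1,\dots,g_s$ be its chain. Since $\sigma^2\ge4\gamma$, every arc in the chain satisfies $\abs{K_{g_t}}^2\ge w(g_t)^2/2\ge\sigma^2/2$. From the estimated loop sums $\tilde\kappa$, define
\[
\tilde K_{g_1}=\tilde\kappa(g_1),\qquad \tilde K_{g_{t+1}}=\tilde\kappa(g_{t+1},\bar g_t)\big/\,\overline{\tilde K_{g_t}} .
\]
Each $\tilde\kappa$ here equals its true value times $1+O(\gamma/\sigma^2)$. The ratio $\tilde K_{g_s}/K_{g_s}$ is a product of at most $m^2$ such factors or their conjugate inverses. By \eqref{eq:param}, $m^2\gamma/\sigma^2\le c_2$. Hence
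\begin{equation}\label{eq:rel}
\tilde K_{g_s}/K_{g_s}=1+O(m^2\gamma/\sigma^2).
\end{equation}

Now let $e_1$ be resolved, with weight $w$. If $w\le\eta$, estimate $K_{e_1}$ by zero. Otherwise put $\sigma=w/L$. Since $\abs{K_{e_1}}\le w$, multiplying $K_{e_1}$ by a factor of the form \eqref{eq:rel} changes it by
\begin{equation}\label{eq:abs}
O(m^2\gamma L^2/w)=O(m^2\gamma L^2/\eta)=O(\eta).
\end{equation}
This settles the case in which $e_1$ is itself anchored.

In the remaining case, let $(e_1,\dots,e_j)$ be its clean loop, and put $W=\prod_{t\ge2}w(e_t)\ge(\eta/L)^{\ell-1}$. Project each off-diagonal entry of the given matrix onto the complex disc centered at zero whose radius is the weight of its arc. The disc contains the true entry, so the error stays at most $D$. Let $\tilde\Sigma$ be the sum of the side terms evaluated on these projected entries.

Replace the factors of a side term by their true values one at a time. Because the loop is clean, each replacement changes the term by at most $DW/L$. So $\tilde\Sigma$ is within $j!\,DW/L$ of the true sum of side terms. Our estimate is
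\[
\tilde K_{e_1}=\frac{\tilde\kappa(e_1,\dots,e_j)-\tilde\Sigma}{\prod_{t\ge2}\tilde K_{e_t}},
\]
where the denominator uses the anchored estimates. The numerator is within $\gamma+j!\,DW/L$ of the main term. The denominator has modulus $\Omega(W)$, and has relative error as in \eqref{eq:rel}. By \eqref{eq:abs}, the total error is
\[
O(\eta+\gamma/W+D/L)=O(\eta+D/L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:columns} and Theorem~\ref{thm:plan}, the plan has $n^{1/\ell}\polylog(m)$ graphs. Each needs $\polylog(m)$ layers by Lemma~\ref{lem:measure}, and all of these layers are chosen once the first round is over. Each basis is measured on
\[
O(\gamma^{-2}\log m)=O\bigl(m^{10\ell+4}\log m/\eps^{2\ell}\bigr)
\]
copies. Abort if $J$ is too large or if step 3 exceeds $100$ times its bound on expected running time. With suitable constants, the probability that all estimates are accurate, that Lemma~\ref{lem:columns} applies, and that we do not abort is at least $2/3$. All computations take $\poly(m,1/\eps)$ time.

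On this event, let $D_t$ be the spectral norm error of the matrix after $t$ passes through step 5. Then $D_0=1$, and $D_t$ also bounds the error in each entry. Every arc starting in $J$ is resolved, and the diagonal is known from step 1. Since $K$ is Hermitian, Lemma~\ref{lem:update} gives every entry of $K_{[m],J}$ to within $O(\eta+D_t/L)$. By Lemma~\ref{lem:round},
\[
D_{t+1}\le c_4m^2(\eta+D_t/L)
\]
for a constant $c_4\ge1$. Choose $c_1=2c_4$, so that $D_{t+1}\le c_4m^2\eta+D_t/2$. After $O(\log(m/\eps))$ passes, $D_t\le3c_4m^2\eta$. This is at most $\eps/\sqrt n$ when $c_2$ is small enough. By \eqref{eq:trace}, the output is within trace distance $\eps$ of $\ket\Psi$.
\end{proof}

\section{Open Problems}

\begin{enumerate}
\item \textbf{Perfect detectors.} With $\poly(m)/\eps^{2\ell}$ copies, $\ell\ge2$ and $\nu=0$, the number of bases lies between roughly $n^{1/(2\ell)}$ and $n^{1/\ell}$. Our algorithm estimates correlations only to additive error. For states close to a basis state, the informative outcomes are rare and can be estimated more accurately. Can this saving be extended to all states? In particular, do $o(m)$ bases suffice with $\poly(m)/\eps^2$ copies at $n=m/2$?
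\item \textbf{More than one layer.} Our lower bound relies on particle number being conserved in small blocks, which fails for two overlapping layers. Is there a constant depth at which $\polylog(m)$ bases and polynomially many copies suffice?
\item \textbf{The dependence on $m$.} What is the best power of $m$ in the copy complexity for a given number of single-layer bases?
\end{enumerate}

\begin{thebibliography}{BMEL25}

\bibitem[ABFM14]{ABFM14}
B.~Alexeev, A.~S. Bandeira, M.~Fickus, and D.~G. Mixon. Phase retrieval with polarization. \emph{SIAM Journal on Imaging Sciences}, 7(1), 2014.

\bibitem[ADD$^+$93]{ADD93}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem[AG23]{AG23}
S.~Aaronson and S.~Grewal. Efficient tomography of non-interacting fermion states. arXiv:2102.10458, 2021, revised 2023.

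\bibitem[BBO20]{BBO20}
X.~Bonet-Monroig, R.~Babbush, and T.~E. O'Brien. Nearly optimal measurement scheduling for partial tomography of quantum states. \emph{Physical Review X}, 10, 2020. arXiv:1908.05628.

\bibitem[BMEL25]{BMEL25}
L.~Bittel, A.~A. Mele, J.~Eisert, and L.~Leone. Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography. \emph{PRX Quantum}, 6, 2025.

\bibitem[CFG$^+$26]{CFG26}
S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A. Mele, M.~Walter, and F.~Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847, 2026.

\bibitem[CW20]{CW20}
J.~Cotler and F.~Wilczek. Quantum overlapping tomography. \emph{Physical Review Letters}, 124, 2020. arXiv:1908.02754.

\bibitem[CZ26]{CZ26}
A.~Christensen and A.~Zhao. Learning fermionic linear optics with Heisenberg scaling and physical operations. arXiv:2602.05058, 2026.

\bibitem[DMM08]{DMM08}
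P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM Journal on Matrix Analysis and Applications}, 30(2), 2008.

\bibitem[GCE$^+$15]{GCE15}
D.~Goyeneche et al. Five measurement bases determine pure quantum states on any dimension. \emph{Physical Review Letters}, 115, 2015.

\bibitem[Goo20]{Goo20}
Google AI Quantum and Collaborators. Hartree-Fock on a superconducting qubit quantum computer. \emph{Science}, 369(6507), 2020.

\bibitem[LN22]{LN22}
A.~Lowe and A.~Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438, 2022.

\bibitem[RKT15]{RKT15}
J.~Rising, A.~Kulesza, and B.~Taskar. An efficient algorithm for the symmetric principal minor assignment problem. \emph{Linear Algebra and its Applications}, 473, 2015.

\bibitem[Rub26]{Rub26}
R.~Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428, 2026.

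\bibitem[Tro12]{Tro12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[UBMR17]{UBMR17}
J.~Urschel, V.-E. Brunel, A.~Moitra, and P.~Rigollet. Learning determinantal point processes with moments and cycles. In \emph{International Conference on Machine Learning}, 2017. arXiv:1703.00539.

\end{thebibliography}

\end{document}
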